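# A short convergence proof for a self-adaptive inertial method for split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the weak convergence theorem of Ma and Jia for their self-adaptive inertial method for solvable split variational inclusions with maximal monotone operators in real Hilbert spaces. The inertial term is controlled by an energy that is nonnegative by definition, so neither a separate lower bound for the energy nor the Alvarez–Attouch lemma is needed. Only Opial's lemma and basic properties of maximal monotone operators are quoted. As in the original theorem, the resolvent parameters are bounded away from zero. The inertial parameters need not be monotone: for a relaxation parameter $\kappa\in(0,2)$, they may be arbitrary in $[0,\theta]$, where $0<\theta<1$ and $\kappa\theta(1+\theta)<(2-\kappa)(1-\theta)^2$. This includes every choice allowed by Ma and Jia.

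**Keywords** Split variational inclusion, Inertial method, Self-adaptive step size, Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space. An operator $B:H\to2^H$ is *monotone* when $\langle a-b,x-y\rangle\ge0$ whenever $a\in Bx$ and $b\in By$. It is *maximal monotone* when, in addition, it has no proper monotone extension. Its resolvent with parameter $\beta>0$ is $J_\beta^B=(I+\beta B)^{-1}$, so that

$$y=J_\beta^Bx\iff x-y\in\beta By. \tag{1}$$

Given maximal monotone operators $B_1,B_2$ on real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split variational inclusion problem* (SVIP) asks for a point of

$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$

This is a special case of a problem posed by Moudafi [14]. Byrne et al. [6] solved it by the iteration

$$x_{n+1}=J_\beta^{B_1}\big(x_n-\gamma A^*(I-J_\beta^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.$$

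Majee and Nahak [11] studied an inertial method with a projection and contraction step, whose step sizes also depend on $\|A\|$. Ma and Jia [10] removed this dependence by an adaptive rule that permits summable increases of the step size; see Liu and Yang [9] for a rule of this kind for variational inequalities. Their method is Algorithm 3.1 below. It has a relaxation parameter $\kappa\in(0,2)$, and we write throughout

$$\rho=\frac{2-\kappa}{\kappa}.$$

Their main result [10, Theorem 3.1] is weak convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$, the resolvent parameters are bounded away from zero, and the inertial parameters satisfy

$$0\le\theta_n\le\theta_{n+1}<\theta<\frac{\rho}{\rho+\phi+1},\qquad \phi=\max\{1,\rho\}. \tag{2}$$

Their treatment of inertia follows a scheme of Alvarez and Attouch [2]. For $z\in\Gamma$, put $h_n=\|x_n-z\|^2$ and $v_n=\|x_n-x_{n-1}\|^2$. The scheme has three stages:

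1. Use $\theta_n\le\theta_{n+1}$ to show that an energy of the type $h_n-\theta_nh_{n-1}+c_nv_n$ decreases.
2. Bound this energy from below by a separate argument, which gives $\sum v_n<\infty$.
3. Show by a second summation that the positive parts of $h_n-h_{n-1}$ are summable, so that $h_n$ converges. This is the Alvarez–Attouch lemma.

Alves, Geremia and Marcavillaca [3, Sect. 2], building on Alvarez [1], carry out this scheme for general relaxed projections onto half-spaces. The shortest version we know is that of Maulén, Fierro and Peypouquet [12, Sect. 2] for quasi-nonexpansive operators, and it too has all three stages. For constant relaxation and nondecreasing $\theta_n\le\theta$, both [3] and [12] allow the range

$$0<\theta<1,\qquad \theta(1+\theta)<\rho(1-\theta)^2. \tag{3}$$

Other inertial sequences have been treated under different hypotheses. Attouch and Cabot [4] consider general coefficients subject to coupling conditions. Maulén, Roldán and Vega [13] consider sequences that decrease to their limit with summable excess.

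In this paper we replace the three stages by one estimate for the energy

$$E_n=(1-\theta)h_n+\theta\max\big\{0,\ h_n-h_{n-1}+\big(1+\theta+\rho(1-\theta)\big)v_n\big\}.$$

Its decrease requires no comparison of $\theta_n$ with $\theta_{n+1}$. Since $E_n\ge0$, stage 2 disappears. Stage 3 reduces to the one-line observation that the second term tends to zero. We thus obtain the theorem of Ma and Jia with (2) weakened to $\theta_n\in[0,\theta]$ and (3). The rest of the proof rests on two inclusions that follow from (1). They give both the basic distance estimate and the location of the weak cluster points, so the comparison of resolvents with different parameters in [10] is unnecessary.

The use of positive parts goes back to [2], where it belongs to stage 3. Our contribution is to place a positive part, with the velocity term included, inside the energy itself; we have not found this energy in the literature. The half-space argument behind Parts 1, 2 and 4 of the proof is classical for projection and contraction methods and for projective splitting [8,16,7,1,3]. The estimates in Lemma 3.1 and in Parts 1 and 2 also occur, in essence, in [10], and we prove all of them here.

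Sect. 2 states the two standard lemmas that we quote. Sect. 3 contains the algorithm and its convergence proof. Sect. 4 treats split feasibility and split minimization, and Sect. 5 concludes.

## 2 Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence.

**Lemma 2.1** [5, Chaps. 20 and 23] *Let $B:H\to2^H$ be maximal monotone and let $\beta>0$.*

(a) *$J_\beta^B$ is single-valued and defined on all of $H$, and $I-J_\beta^B$ is monotone and $1$-Lipschitz.*

(b) *If $b_k\in Bq_k$, $q_k\rightharpoonup q$ and $b_k\to0$, then $0\in Bq$.*

**Lemma 2.2** (Opial [15]; see [5, Lemma 2.47]) *Let $\Gamma\subset H$ be nonempty and let $\{x_n\}\subset H$. Suppose that $\|x_n-z\|$ converges for every $z\in\Gamma$, and that the limit of every weakly convergent subsequence of $\{x_n\}$ lies in $\Gamma$. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

## 3 Main results

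Let $A$, $B_1$, $B_2$ and $\Gamma$ be as in Sect. 1. The method of Ma and Jia is as follows.

**Algorithm 3.1** [10]

**Step 0.** Choose $x_0,x_1\in H_1$, $\lambda_1>0$, $\delta\in(0,1)$, $\kappa\in(0,2)$, and sequences $\theta_n\ge0$, $\beta_n>0$, $S_n\ge0$ with $\sum S_n<\infty$. Write $T_n=A^*(I-J_{\beta_n}^{B_2})A$ and set $n=1$.

**Step 1.** Compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=J_{\beta_n}^{B_1}(w_n-\lambda_nT_nw_n),\qquad e_n=w_n-y_n.$$

Stop if $e_n=0$.

**Step 2.** Compute

$$d_n=e_n-\lambda_n(T_nw_n-T_ny_n),\qquad \alpha_n=\frac{\langle e_n,d_n\rangle}{\|d_n\|^2},\qquad x_{n+1}=w_n-\kappa\alpha_nd_n.$$

**Step 3.** With $t_n=\langle T_nw_n-T_ny_n,e_n\rangle$, set

$$\lambda_{n+1}=\begin{cases}\min\{\delta\|e_n\|^2/t_n,\ \lambda_n+S_n\},&t_n\ne0,\\ \lambda_n+S_n,&t_n=0.\end{cases}$$

**Step 4.** Increase $n$ by one and return to Step 1.

*Remark 3.1* If $d_n=0$, we put $\alpha_n=0$; any other value gives the same $x_{n+1}$. By Lemma 2.1(a), each $T_n$ is monotone and $L$-Lipschitz with $L=1+\|A\|^2$. Hence $0\le t_n\le L\|e_n\|^2$, and all step sizes are positive.

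**Lemma 3.1** *If Algorithm 3.1 does not stop, then $\lambda_n$ converges to a positive limit, and there are $c,M>0$ and $N\ge1$ such that*

$$\langle e_n,d_n\rangle\ge c\|e_n\|^2,\qquad \|d_n\|\le M\|e_n\|\qquad(n\ge N). \tag{4}$$

*Proof.* By Remark 3.1,

$$\min\{\delta/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+S_n.$$

Thus $\lambda_n\ge\min\{\delta/L,\lambda_1\}$, and $\lambda_n+\sum_{k\ge n}S_k$ is nonincreasing. So $\lambda_n$ has a positive limit. Step 3 also gives $\lambda_{n+1}t_n\le\delta\|e_n\|^2$. Therefore

$$\langle e_n,d_n\rangle=\|e_n\|^2-\lambda_nt_n\ge\Big(1-\frac{\delta\lambda_n}{\lambda_{n+1}}\Big)\|e_n\|^2,\qquad \|d_n\|\le(1+L\lambda_n)\|e_n\|.$$

The first factor in parentheses tends to $1-\delta>0$, and the second is bounded. ∎

**Theorem 3.1** *Suppose that $\Gamma\ne\emptyset$, that $\beta_n\ge\beta>0$, and that $0\le\theta_n\le\theta$ for all $n$, where $\theta$ satisfies (3). Then Algorithm 3.1 either stops at a point $y_n\in\Gamma$ or generates a sequence $\{x_n\}$ that converges weakly to a point of $\Gamma$.*

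*Proof.* Fix any $z\in\Gamma$.

***Part 1.*** *Two inclusions.* Put $u_n=(I-J_{\beta_n}^{B_2})Ay_n$. Then $T_ny_n=A^*u_n$, so $d_n-\lambda_nA^*u_n=w_n-\lambda_nT_nw_n-y_n$. By (1),

$$\frac{d_n-\lambda_nA^*u_n}{\beta_n}\in B_1y_n,\qquad \frac{u_n}{\beta_n}\in B_2(Ay_n-u_n). \tag{5}$$

Since $0\in B_1z$ and $0\in B_2(Az)$, the monotonicity of $B_1$ and then that of $B_2$ give

$$\langle d_n,y_n-z\rangle\ge\lambda_n\langle u_n,Ay_n-Az\rangle\ge\lambda_n\|u_n\|^2. \tag{6}$$

If the algorithm stops at step $n$, the formula for $d_n$ gives $d_n=0$. Then $u_n=0$ by (6), and $y_n\in\Gamma$ by (5). From now on, suppose that it does not stop, and let $n\ge N$.

***Part 2.*** *The distance estimate.* By (4), $d_n\ne0$ and $\alpha_n>0$. By (6), $\langle d_n,w_n-z\rangle\ge\langle d_n,e_n\rangle=\alpha_n\|d_n\|^2$. Expanding $\|w_n-z-\kappa\alpha_nd_n\|^2$, we obtain

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-\kappa(2-\kappa)\alpha_n^2\|d_n\|^2=\|w_n-z\|^2-\rho\|x_{n+1}-w_n\|^2. \tag{7}$$

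***Part 3.*** *The distance $\|x_n-z\|$ converges, and $x_n-x_{n-1}\to0$.* Put $a=\rho(1-\theta)$ and

$$h_n=\|x_n-z\|^2,\qquad v_n=\|x_n-x_{n-1}\|^2,\qquad p_n=\max\{0,\ h_n-h_{n-1}+(1+\theta+a)v_n\}.$$

Expanding the square gives

$$\|w_n-z\|^2=h_n+\theta_n\big(h_n-h_{n-1}+(1+\theta_n)v_n\big).$$

Since $x_{n+1}-x_n=\theta_n(x_n-x_{n-1})+(1-\theta_n)\frac{x_{n+1}-w_n}{1-\theta_n}$, the convexity of $\|\cdot\|^2$ and $\theta_n\le\theta$ give

$$v_{n+1}\le\theta_nv_n+\frac{\|x_{n+1}-w_n\|^2}{1-\theta}.$$

Inserting these two relations into (7) yields

$$h_{n+1}-h_n+av_{n+1}\le\theta_n\big(h_n-h_{n-1}+(1+\theta_n+a)v_n\big)\le\theta p_n. \tag{8}$$

Add $(1+\theta)v_{n+1}$ to both ends of (8). The right side is nonnegative, so

$$p_{n+1}\le\theta p_n+(1+\theta)v_{n+1}. \tag{9}$$

Now add $1-\theta$ times (8) to $\theta$ times (9). For $E_n=(1-\theta)h_n+\theta p_n\ge0$, the result is

$$E_{n+1}+\big[\rho(1-\theta)^2-\theta(1+\theta)\big]v_{n+1}\le E_n.$$

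The bracket is positive by (3). Hence $E_n$ converges, $v_n\to0$, and $p_n\le E_N/\theta$. By (9), $\limsup p_n\le\theta\limsup p_n$, so $p_n\to0$. Thus $h_n=(E_n-\theta p_n)/(1-\theta)$ converges.

***Part 4.*** *Weak cluster points lie in $\Gamma$.* By Part 3, $\{x_n\}$ is bounded, $w_n-x_n\to0$ and $x_{n+1}-w_n\to0$. By (4),

$$\|x_{n+1}-w_n\|=\kappa\frac{\langle e_n,d_n\rangle}{\|d_n\|}\ge\frac{\kappa c}{M}\|e_n\|,$$

so $e_n\to0$ and $d_n\to0$. In particular, $y_n-x_n\to0$ and $\{y_n\}$ is bounded. Since $\lim\lambda_n>0$, (6) gives $u_n\to0$.

Suppose that $x_{n_k}\rightharpoonup x$. Then $y_{n_k}\rightharpoonup x$ and $Ay_{n_k}-u_{n_k}\rightharpoonup Ax$. As $\beta_n\ge\beta$ and $\{\lambda_n\}$ is bounded, both left sides in (5) tend to zero in norm. Lemma 2.1(b) gives $0\in B_1x$ and $0\in B_2(Ax)$, that is, $x\in\Gamma$. Since Part 3 holds for every $z\in\Gamma$, Lemma 2.2 completes the proof. ∎

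**Corollary 3.1** (Ma and Jia [10, Theorem 3.1]) *If $\Gamma\ne\emptyset$, $\beta_n\ge\beta>0$ and (2) holds, then the conclusion of Theorem 3.1 holds.*

*Proof.* Condition (2) gives $0<\theta<1$ and $\theta(1+\phi)<\rho(1-\theta)$. Since $\phi\ge\theta+(1-\theta)\rho$, it follows that $\theta(1+\theta)+\rho\theta(1-\theta)<\rho(1-\theta)$. This is (3). ∎

*Remark 3.2* For $\kappa=1$, the bounds on $\theta$ in (2) and (3) both read $\theta<1/3$. For $\kappa=1/2$, they read $\theta<3/7$ and $\theta<1/2$, respectively. The statement in [10] also lists bounds on $\lambda_n$. These follow from Step 3 and need not be assumed.

## 4 Applications

In this section $\lambda_1$, $\delta$, $\kappa$ and $S_n$ are as in Step 0, and $\{\theta_n\}$ is any sequence in $[0,\theta]$, where $\theta$ satisfies (3). The two results below contain [10, Theorems 5.1 and 5.2].

### 4.1 Split feasibility problem

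Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets with metric projections $P_C$ and $P_Q$. We seek $x\in C$ with $Ax\in Q$.

**Theorem 4.1** *If this problem has a solution, then Algorithm 3.1, with $P_C$ and $P_Q$ in place of $J_{\beta_n}^{B_1}$ and $J_{\beta_n}^{B_2}$, either stops at a solution or converges weakly to one.*

*Proof.* The normal cone operators $N_C$ and $N_Q$ are maximal monotone, their zero sets are $C$ and $Q$, and their resolvents are $P_C$ and $P_Q$ [5]. Apply Theorem 3.1 with $\beta_n=1$. ∎

### 4.2 Split minimization problem

Let $f:H_1\to(-\infty,\infty]$ and $g:H_2\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We seek a minimizer $x$ of $f$ such that $Ax$ minimizes $g$. Write $\operatorname{prox}_{\beta f}(x)$ for the minimizer of $f+\frac1{2\beta}\|\cdot-x\|^2$.

**Theorem 4.2** *If this problem has a solution and $\beta_n\ge\beta>0$, then Algorithm 3.1, with $\operatorname{prox}_{\beta_nf}$ and $\operatorname{prox}_{\beta_ng}$ in place of $J_{\beta_n}^{B_1}$ and $J_{\beta_n}^{B_2}$, either stops at a solution or converges weakly to one.*

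*Proof.* The subdifferentials $\partial f$ and $\partial g$ are maximal monotone, their zeros are the minimizers of $f$ and $g$, and their resolvents are the proximal maps [5]. Apply Theorem 3.1. ∎

## 5 Conclusions

Once the step sizes are known to converge, the theorem of Ma and Jia follows from the two inclusions (5) and a convex combination of the two scalar inequalities (8) and (9). For solvable problems with resolvent parameters bounded away from zero, the same proof allows arbitrary inertial parameters in $[0,\theta]$ under (3). Part 3 uses nothing about the algorithm except the definition of $w_n$ and inequality (7). It therefore applies, under the same conditions on $\theta_n$, to any inertial method that satisfies that inequality.
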